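# WARPED ESTIMATION FROM MANY SAMPLES WITH UNKNOWN DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warping writes a regression-type function as $g\circ F$, where $F$ is the distribution function of the design. We determine the cost of not knowing $F$ when $g$ is shared by $m$ independent samples of size $k$, each with its own arbitrary continuous design. Over a Hölder ball of order $\beta>1$, the minimax integrated squared risk is of order
$$(mk)^{-\frac{2\beta}{2\beta+1}}+\Big(k\,\min\big\{k,\ \log(e+mk^{1/2-\beta})\big\}\Big)^{-\beta}.$$
This holds for all $m,k$ with current-status data, and for $m\le k^k$ in Gaussian additive and multiplicative regression. Unknown designs thus cost nothing up to $m\asymp k^{\beta-1/2}$. Further samples bring only a logarithmic gain, which eventually stops. An explicit rank estimator attains the rate without knowledge of $\beta$. The lower bound cancels the nonlinear information in the ranks by means of an identity from quantum dynamical decoupling. For $\beta>1$ we also obtain the minimax rate for a copula density shared by samples with different unknown margins.

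**Keywords:** Adaptive estimation. Concomitants. Copula. Incidental parameters. Minimax rate. Ranks. Warping.

**AMS Subject Classification:** 62G08; 62G30; 62C20.

## 1. Introduction

### 1.1. Motivation

A warped estimator recovers a function $s$ through $g=s\circ F^{-1}$, which is a regression function with uniform design. The idea goes back to Yang (1981) and Stute (1984), and was developed for wavelets by Kerkyacharian and Picard (2004). Chagny (2012) turned it into an adaptive method covering several models at once. Her bounds are proved for known $F$, and she points out that the empirical distribution function can be substituted without changing them (see also Chagny, 2013).

We ask how far this principle goes. The function $g$ is unchanged by increasing transformations of the covariate. It is therefore the natural object to pool across hospitals, instruments or classrooms whose scales cannot be compared. The effect of a pupil's position within a class, studied by Murphy and Weinhardt (2020), is a question of this kind. Pooling is also where an unknown warping matters most, because each new sample brings a new unknown distribution function.

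We observe $m$ independent groups. Group $j$ consists of $k$ i.i.d. pairs $(X_{ij},Y_{ij})$, and $X_{ij}$ has an unknown continuous distribution function $F_j$. For a known function $\theta$, we assume
$$\mathbb E[\theta(Y_{ij})\mid X_{ij}]=g(U_{ij}),\qquad U_{ij}=F_j(X_{ij}).\tag{1}$$
The target is $g$. This is an incidental-parameter problem in the sense of Neyman and Scott (1948), in which both the common and the incidental parameters are infinite-dimensional.

### 1.2. Examples

We consider the three regression-type examples of Chagny (2012). The variable $\varepsilon$ is standard Gaussian and independent of $X$.

**Example E1: Additive regression.** Here $Y=g(U)+\varepsilon$ and $\theta(Y)=Y$.

**Example E2: Multiplicative regression.** Here $g\ge0$, $Y=\sqrt{g(U)}\,\varepsilon$ and $\theta(Y)=Y^2$.

**Example E3: Current-status data.** Here $\theta(Y)=Y=\mathbf 1_{Z\le X}$, for a lifetime $Z$ independent of $X$. The function $g$ is nondecreasing, with values in $[0,1]$. It is common to the groups when, for instance, they differ by increasing changes of the time scale.

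### 1.3. The result and the method

Table 1 summarizes the rates.

| Number of groups | Minimax squared risk |
|---|---|
| $m\le k^{\beta-1/2}$ | $(mk)^{-2\beta/(2\beta+1)}$, as with known designs |
| $k^{\beta-1/2}\le m\le e^kk^{\beta-1/2}$ | $\big(k\log(e+mk^{1/2-\beta})\big)^{-\beta}$ |
| $m\ge e^kk^{\beta-1/2}$ | $k^{-2\beta}$ |

*Table 1. Orders of magnitude for $\beta>1$. In E1 and E2, the matching lower bound assumes $m\le k^k$.*

To our knowledge, minimax rates for (1) with a growing number of groups have not been established before. Chetverikov and Wilhelm (2023) account for estimated ranks in linear regressions, with ranks computed in the whole population. Bigot and Gadat (2010) estimate a common curve under random shifts of known distribution. Logarithmic rates are familiar from regression with Gaussian errors in the covariate (Fan and Truong, 1993).

The closest results concern mixtures of binomial distributions, where the resolutions $1/k$ and $(k\log m)^{-1/2}$ also appear (Tian, Kong and Valiant, 2017; Vinayak et al., 2019). There the law of the data is linear in the unknown, and matching $k$ moments makes two laws equal. Here the law is nonlinear in $g$. Even for binary responses it involves $2^k-1$ mixed moments, and products of neighbouring responses detect oscillations that linear statistics miss. The main difficulty is to prove that this information cannot improve the rate.

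The upper bound uses the unbiased sample L-comoments of Serfling and Xiao (2007), with the selection rule of Goldenshluger and Lepski (2011). For the lower bound we compare two opposite perturbations of a constant, so that the even mixed moments agree. We control all the odd ones at once by combining two tools:

- the cancellation behind the pulse sequence of Uhrig (2007), proved by Yang and Liu (2008);
- the spectrum of the Bernstein–Durrmeyer operator on a simplex (Derriennic, 1985).

### 1.4. Organization of the paper

Section 2 defines the estimator and Section 3 states the risk bounds. Section 4 gives two explicit examples. Section 5 treats copula densities, and Section 6 contains the proofs.

## 2. The method of estimation

### 2.1. Notations

We write $\|\cdot\|$ for the $L^2$ norm on the unit interval or square, and $|\cdot|$ for the Euclidean norm. Let $(\varphi_l)_{l\ge0}$ be the orthonormal Legendre polynomials on $[0,1]$. Set $a_l=\int g\varphi_l$ and $g_D=\sum_{l<D}a_l\varphi_l$.

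The rank of $X_{ij}$ within its group is $R_{ij}$. The responses of group $j$, listed by increasing rank, are the *concomitants* $Y_{[1]j},\dots,Y_{[k]j}$. The order statistics of $k$ independent uniform variables are $U_{(1)}<\dots<U_{(k)}$. Finally, let
$$\lambda_l^2=\prod_{i=1}^l\frac{(k-i)_+}{k+i},\qquad \Lambda_D=\lambda_{D-1}^{-2}\quad(1\le D\le k).$$
Thus $\lambda_l=0$ for $l\ge k$. The function $\log\frac{1+x}{1-x}$ is at least $2x$ on $[0,1)$ and at most $4x$ on $[0,1/2]$, so
$$\lambda_l^2\le e^{-l^2/k},\qquad \Lambda_D\le e^{2D^2/k}\quad\text{for }D\le\max(1,k/2).\tag{2}$$

### 2.2. Collection of estimators

For $l<k$ and $D\le k$, define
$$q_l(i)=\frac{\mathbb E[\varphi_l(U_{(i)})]}{\lambda_l^2},\qquad 
\hat a_l=\frac1{mk}\sum_{i,j}\theta(Y_{ij})\,q_l(R_{ij}),\qquad 
\hat g_D=\sum_{l<D}\hat a_l\varphi_l .$$
Lemma 6 shows that
$$\mathbb E[q_l(R_{ij})\mid U_{ij}]=\varphi_l(U_{ij}).\tag{3}$$
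Hence $\hat a_l$ is unbiased for $a_l$, whatever the designs.

### 2.3. Automatic selection of the dimension

Let $\mathcal D$ be the set of powers of two in $\{1,\dots,k\}$. With $\sigma$ as in Assumption (M) below, put
$$V(D)=\frac{12\sigma^2D\Lambda_D^2}{mk},\qquad 
A(D)=\max_{D'\in\mathcal D}\big(\|\hat g_{D'}-\hat g_{D\wedge D'}\|^2-V(D')\big)_+ .$$
Our estimator is $\hat g=\hat g_{\hat D}$, where $\hat D$ minimizes $A+V$ over $\mathcal D$.

## 3. Theoretical results

### 3.1. Assumptions and smoothness classes

**Assumption (M).** For a known $\sigma>0$, we have $\mathbb E[(\theta(Y_{ij})-g(U_{ij}))^4\mid X_{ij}]\le\sigma^4$ for all $i,j$.

The noise distribution may depend on the group and on the covariate.

The Hölder ball $\mathcal H(\beta,L)$ consists of the functions whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. For $L\ge2$ and $g\in\mathcal H(\beta,L)$, Examples E1–E3 satisfy (M) with $\sigma=3L$.

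For $d\in\{1,2\}$, set
$$\tau_d=mk^{1-\beta-d/2},\qquad \ell_d=\min\{k,\log(e+\tau_d)\},\qquad 
\psi_d(m,k)=(mk)^{-\frac{2\beta}{2\beta+d}}+(k\ell_d)^{-\beta}.$$

### 3.2. Risk bounds

**Theorem 1.** *Assume (1) and (M), and let $g$ be $L$-Lipschitz. For all $m,k\ge1$ and all continuous $F_1,\dots,F_m$,*
$$\mathbb E\|\hat g-g\|^2\le\min_{D\in\mathcal D}\big\{10\|g-g_D\|^2+5V(D)\big\}+C\Big(\sigma^2+\frac{L^4}{\sigma^2}\Big)\frac{\log(2k)}{mk},$$
*where $C$ is a numerical constant.*

**Corollary 2.** *If moreover $g\in\mathcal H(\beta,L)$ with $\beta>1$, then $\mathbb E\|\hat g-g\|^2\le C\psi_1(m,k)$, where $C$ depends only on $\beta,L,\sigma$.*

In each example, define
$$\mathcal R(m,k)=\inf_{\tilde g}\ \sup_{g,F_1,\dots,F_m}\mathbb E\|\tilde g-g\|^2 .$$
The infimum is over all estimators based on the full data. The supremum is over continuous designs and over the functions in $\mathcal H(\beta,L)$ allowed by the example.

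**Theorem 3.** *Let $\beta>1$ and $L\ge2$. There is $c=c(\beta)>0$ such that:*

1. *In E3, $\mathcal R(m,k)\ge c\,\psi_1(m,k)$ for all $m,k\ge1$.*
2. *In E1 and E2, the same bound holds for $m\le k^k$.*
3. *In E1 and E2, $\mathcal R(m,k)\ge c\,k^{-4\beta}$ for all $m,k\ge1$.*

**Theorem 4.** *Let $\beta>1$, $L\ge2$ and $m\le e^k$. In E1 and E2, the lower bound $c\,\psi_1(m,k)$ remains valid if each design is known to be $\mathcal N(\mu_j,1)$, with only $\mu_j\in\mathbb R$ unknown.*

We add some comments.

- **The cost of unknown designs.** The rate $\psi_1$ has the order of the known-design rate exactly when $m=O(k^{\beta-1/2})$. This includes the usual case $m=1$.
- **The role of irregular designs.** In E1 and E2 with $m\le e^k$, a completely unknown design per group costs no more, in order, than one unknown location per group.
- **Consistency.** In all three examples, the minimax risk tends to zero if and only if $k\to\infty$, however $m$ varies.
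- **What is left open.** We do not treat $\beta\le1$. In E1 and E2 with $m>k^k$, our bounds only place the risk between the orders $k^{-4\beta}$ and $k^{-2\beta}$.

## 4. Illustration

**The bias of empirical warping.** Take $g(u)=u^2$ and $v=i/(k+1)$. Then
$$\mathbb E[\theta(Y_{[i]j})]=g(v)+\frac{v(1-v)}{k+2}.$$
Even a perfect estimate of the regression on normalized ranks therefore has squared error of order $k^{-2}$. For $\beta>2$ and $m\ge k^{\beta-1/2}$, the risk of $\hat g$ is $O(k^{-\beta})$, which is smaller.

**Two indistinguishable functions.** Let $\delta(u)=\sin\big((k+1)\arccos(1-2u)\big)$. By Lemma 7, every mixed moment of odd total order of $(\delta(U_{(1)}),\dots,\delta(U_{(k)}))$ vanishes. This bounded vector thus has the same law as its negative. Even without noise, and with infinitely many groups, the concomitants cannot distinguish $\delta$ from $-\delta$.

## 5. Extension to the estimation of a copula density

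We now warp both coordinates. Suppose that group $j$ has arbitrary continuous margins $F_j,G_j$, and that $(F_j(X_{ij}),G_j(Y_{ij}))$ has a density $\pi$ common to all groups.

**Theorem 5.** *Let $\beta>1$ and $L\ge2$. There are $c,C>0$, depending only on $\beta,L$, such that for all $m,k\ge1$,*
$$c\,\psi_2(m,k)\le\inf_{\tilde\pi}\ \sup_{\pi,\,(F_j,G_j)_j}\mathbb E\|\tilde\pi-\pi\|^2\le C\,\psi_2(m,k),$$
*where $\pi$ ranges over the copula densities in $\mathcal H(\beta,L)$.*

The usual rate $(mk)^{-\beta/(\beta+1)}$ is therefore attainable exactly when $m=O(k^\beta)$. The estimator in Section 6.6 uses the value of $\beta$.

## 6. Proofs

Constants $c,C$ may change from line to line. They never depend on $m$, $k$ or the designs.

### 6.1. Three lemmas

Give the simplex $\Sigma_p=\{0<u_1<\dots<u_p<1\}$ its uniform probability measure. For $S\subset\{1,\dots,k\}$, write $U_S=(U_{(i)})_{i\in S}$. The first lemma is the spectral computation of Derriennic (1985).

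**Lemma 6.** *Let $1\le p\le k$. If $f$ is bounded on $\Sigma_p$ and orthogonal to all polynomials of total degree less than $D$, then*
$$\sum_{|S|=p}\big(\mathbb Ef(U_S)\big)^2\le\binom kp\lambda_D^2\,\|f\|_\infty^2 .$$
*Moreover, (3) holds, and the functions $Q_l=\lambda_lq_l$, $l<k$, are orthonormal for the uniform probability on $\{1,\dots,k\}$.*

*Proof.* Choose $S$ uniformly among the sets of size $p$. Then $U_S$ is uniform on $\Sigma_p$. Let $x_0,\dots,x_p$ be its spacings, and let $n_0,\dots,n_p$ count the other $k-p$ points in these spacings. Knowing $n$ is equivalent to knowing $S$. Given $x$, the vector $n$ is multinomial. Given $n$, the vector $x$ is Dirichlet with parameters $n_i+1$.

Put $Bf(S)=\mathbb E[f(U_S)\mid S]$. The adjoint $B^*$ is conditional expectation given $U_S$. For a monomial $x^\gamma$ of degree $l$ in $x_1,\dots,x_p$,
$$Bx^\gamma=\frac{\prod_i(n_i+1)\cdots(n_i+\gamma_i)}{(k+1)\cdots(k+l)} .$$
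The factorial moments of the multinomial law then give
$$B^*Bx^\gamma=\kappa_l\,x^\gamma+\text{terms of lower degree},\qquad \kappa_l=\prod_{i=1}^l\frac{(k-p+1-i)_+}{k+i}\le\lambda_l^2 .$$
The operator $B^*B$ is self-adjoint and preserves each space of polynomials of bounded degree. It therefore acts as $\kappa_l$ on the orthogonal polynomials of degree $l$. These polynomials are complete and $\kappa_l$ is nonincreasing, which proves the inequality. For $p=1$ we get $B^*B\varphi_l=\lambda_l^2\varphi_l$, which gives the other assertions. ∎

The next lemma adapts the argument of Yang and Liu (2008); see also Wang and Liu (2011).

**Lemma 7.** *Let $w_1,\dots,w_p$ be odd trigonometric polynomials whose degrees sum to less than the integer $M$. If $\alpha_1,\dots,\alpha_p$ are nonnegative integers with odd sum, then*
$$\int_{0<t_1<\dots<t_p<\pi}\ \prod_{i=1}^pw_i(t_i)\sin^{\alpha_i}(Mt_i)\,dt=0 .$$

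*Proof.* Set $I_0=1$ and $I_i(t)=\int_0^tI_{i-1}(v)w_i(v)\sin^{\alpha_i}(Mv)\,dv$. Let $d_i<M$ be the sum of the first $i$ degrees. We claim that:

- if $\alpha_1+\dots+\alpha_i$ is even, $I_i$ is a cosine polynomial with frequencies within $d_i$ of even multiples of $M$;
- if this sum is odd, $I_i$ is a sine polynomial with frequencies within $d_i$ of odd multiples of $M$.

Assume the claim for $i-1$. The integrand defining $I_i$ then has the stated frequencies. In the first case it is odd, so its primitive is a cosine polynomial. In the second case it is even, and it has no constant term because $d_i<M$. Its primitive from $0$ is then a sine polynomial. This proves the claim. In particular $I_p$ is a sine polynomial, so $I_p(\pi)=0$. ∎

The third lemma reduces arbitrary procedures to rank procedures. Such a reduction was used by Yu and Chow (1991). The use of Ramsey's theorem to obtain order invariance is also classical (Moran, Snir and Manber, 1985).

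**Lemma 8.** *Consider finitely many hypotheses. Suppose each specifies a conditional law of $Y$ given $U=u$, common to all groups and continuous in $u$ in total variation. For every test and every $\eta>0$, there are continuous designs on $(0,1)$ and a randomized test based only on the concomitants, whose average error probability is at most $\eta$ plus that of the given test under these designs.*

*Proof.* List the covariates group by group, in increasing order within each group. Let $e_x(u)$ be the average error probability when this list is $x$, the responses are drawn at the list $u$ of latent values, and each group is presented in random order.

The functions $e_x$ are bounded and equicontinuous. By the Arzelà–Ascoli theorem, we can colour the lists $x$ measurably with finitely many colours, so that $\|e_x-e_{x'}\|_\infty\le\eta/2$ whenever $x,x'$ have the same colour.

Choose a large finite subset of $(0,1)$ such that each of its increasing $mk$-tuples is a Lebesgue density point of its own colour class. Almost every choice has this property. Given $K$, Ramsey's theorem provides $mK$ of these points whose increasing $mk$-tuples all have the same colour, if the initial set is large enough. Let $x^*$ be one such tuple.

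Divide the $mK$ points into $m$ consecutive blocks of size $K$. Let $F_j$ be uniform on the union of small intervals of equal length centred at the points of block $j$. With probability at least $1-mk^2/K$, all observations fall in different intervals. Take $K$ large and then the intervals small. By the density property, the observed list $X$ has the colour of $x^*$ with probability at least $1-\eta/2$. Thus $\mathbb Ee_X(U)\ge\mathbb Ee_{x^*}(U)-\eta$. The required test replaces the observed covariates by $x^*$. ∎

### 6.2. Proof of Theorem 1

Write $b_D=\|g-g_D\|^2$, $Z_D=\|\hat g_D-g_D\|^2$ and $\Gamma=\max_{D\in\mathcal D}(Z_D-V(D)/2)_+$.

For $D'>D$, orthogonality gives $\|\hat g_{D'}-\hat g_D\|^2\le2b_D+2Z_{D'}$. Hence $A(D)\le2b_D+2\Gamma$. By the definitions of $A$ and $\hat D$,
$$\|\hat g-\hat g_D\|^2\le A(D)+V(\hat D)+A(\hat D)+V(D)\le2A(D)+2V(D).$$
Consequently,
$$\|\hat g-g\|^2\le10b_D+5V(D)+10\Gamma.\tag{4}$$

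It remains to bound $\mathbb E\Gamma$. Define two vectors in $\mathbb R^k$ by
$$W_i'=\frac1{\sqrt m}\sum_j\big(\theta(Y_{[i]j})-g(U_{(i)j})\big),\qquad 
W_i''=\frac1{\sqrt m}\sum_j\big(g(U_{(i)j})-\mathbb Eg(U_{(i)})\big).$$
Let $\Pi$ be the orthogonal projection onto the span of $Q_0,\dots,Q_{D-1}$. Lemma 6 gives
$$Z_D\le\frac{2\Lambda_D}{mk}\big(|\Pi W'|^2+|W''|^2\big).$$

Given the covariates, the $W_i'$ are independent and centred, with variances at most $\sigma^2$ and fourth moments at most $3\sigma^4$. So $|\Pi W'|^2$ has conditional mean at most $\sigma^2D$ and conditional variance at most $3\sigma^4D$.

The fourth central moment of $U_{(i)}$ is at most $C/k^2$. Since $g$ is Lipschitz, $\mathbb E(W_i'')^4\le CL^4/k^2$, and therefore $\mathbb E|W''|^4\le CL^4$.

Apply $(x-t)_+\le x^2/(4t)$, with $t=\sigma^2D\Lambda_D$, to the conditionally centred variable $|\Pi W'|^2$ and to $|W''|^2$. This yields
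$$\mathbb E\big(Z_D-V(D)/2\big)_+\le\frac{2\Lambda_D}{mk}\cdot\frac{3\sigma^4D+CL^4}{4\sigma^2D\Lambda_D}\le\frac{C(\sigma^2+L^4/\sigma^2)}{mk}.$$
Sum over the at most $\log_2(2k)$ elements of $\mathcal D$ and use (4). ∎

### 6.3. Proof of Corollary 2

We first show, for $d\in\{1,2\}$, that some power of two $D\le\max(1,k/6)$ satisfies
$$D^{-2\beta}+\frac{D^de^{12D^2/k}}{mk}\le C\psi_d(m,k).\tag{5}$$
Put $D_*=(mk)^{1/(2\beta+d)}$ if $\tau_d\le1$, and $D_*=\sqrt{k\ell_d}$ otherwise. In both cases $D_*\le k$. Let $D$ be the largest power of two not exceeding $\max(1,D_*/6)$.

The first term of (5) is at most $CD_*^{-2\beta}\le C\psi_d$. The bound on the second is immediate if $D=1$. It is also immediate if $\tau_d\le1$, since then $D_*\le\sqrt k$. In the remaining case $e^{\ell_d}\le4\tau_d$, and the second term is at most
$$k^{-\beta}\ell_d^{d/2}e^{\ell_d/3}/\tau_d\le C(k\ell_d)^{-\beta}.$$
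This proves (5).

Jackson's theorem gives $\|g-g_D\|\le CD^{-\beta}$ on $\mathcal H(\beta,L)$. The corollary follows from Theorem 1, (2) and (5), because $\log(2k)/(mk)\le C\psi_1$. ∎

### 6.4. Proof of Theorem 3

We construct finite families of functions that are separated in $L^2$ and cannot be tested reliably. By Lemma 8, it suffices to consider tests based on the concomitants. For E3 we first drop the monotonicity constraint, and restore it in Step 5.

**Step 1: The likelihood.** Let $\nu_x$ be $\mathcal N(x,1)$, $\mathcal N(0,1+x)$ or the Bernoulli law with mean $1/2+x$. These correspond to $g=\delta$, $g=1+\delta$ and $g=1/2+\delta$. For small $x,x'$,
$$\int\frac{d\nu_x}{d\nu_0}\frac{d\nu_{x'}}{d\nu_0}\,d\nu_0=\sum_{n\ge0}c_n(xx')^n,\qquad c_0=1,\quad0\le c_n\le4^n .$$
Indeed, the three integrals are $e^{xx'}$, $(1-xx')^{-1/2}$ and $1+4xx'$. We call the family *linear* if $c_n=0$ for $n\ge2$.

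Let $P_\delta$ be the law of the concomitants of one group, and let $L_\delta=dP_\delta/dP_0$. For $\alpha\in\mathbb N^k$, put
$$c_\alpha=\prod_ic_{\alpha_i},\qquad |\alpha|=\sum_i\alpha_i,\qquad \mu_\alpha(\delta)=\mathbb E\prod_i\delta(U_{(i)})^{\alpha_i}.$$
Fubini's theorem gives $\int L_\delta L_{\delta'}\,dP_0=\sum_\alpha c_\alpha\mu_\alpha(\delta)\mu_\alpha(\delta')$. By Jensen's inequality and the Cauchy–Schwarz inequality,
$$\mathrm{KL}(P_\delta,P_0)\le\log\sum_\alpha c_\alpha\mu_\alpha(\delta)^2,\qquad 
\mathrm{TV}(P_\delta,P_{-\delta})^2\le\sum_{|\alpha|\text{ odd}}c_\alpha\mu_\alpha(\delta)^2.\tag{6}$$

Suppose $\|\delta\|_\infty\le a\le1/4$, and set $\rho=4ka^2$. There are at most $k^n$ indices with $|\alpha|=n$, so together they contribute at most $\rho^n$ to these sums. The full sum is at most $(1-4a^2)^{-k}$. Hence
$$\mathrm{KL}(P_\delta,P_0)\le2\rho.\tag{7}$$

**Step 2: The perturbations.** Write $u=(1-\cos t)/2$ with $t\in[0,\pi]$, and let $r=2\lceil\beta\rceil$. Take $M=8N$, with $N$ an integer and $M$ larger than a constant $M_0(\beta)$. For an even trigonometric polynomial $T$ of degree less than $N$ with $|T|\le1$, define
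$$\delta_T(u)=a\,\sin^r(t)\,T(t)\sin(Mt),\qquad a=a_0M^{-\beta}.$$
The constant $a_0=a_0(\beta)$ will be taken small.

By induction on $n$, there are polynomials $b_{ni}$ such that
$$\frac{d^n}{du^n}=\sum_{i=1}^nb_{ni}(\cos t)\sin^{i-2n}(t)\,\frac{d^i}{dt^i}.\tag{8}$$
By Bernstein's inequality for trigonometric polynomials, the $i$-th derivative of $\delta_T$ in $t$ is at most $CaM^i\sin^{r-i}t$ for $i\le r$. Thus $\|\delta_T^{(n)}\|_\infty\le CaM^n$ for $n\le\lceil\beta\rceil$. Interpolating between the last two orders shows that $\delta_T\in\mathcal H(\beta,1)$ for small $a_0$.

We use two families. The first is $\{\delta_1,-\delta_1\}$, obtained with $T=1$. It satisfies $\|\delta_1\|\ge ca$.

For the second, let
$$J(t)=\Big(\frac{\sin(Nt/2)}{N\sin(t/2)}\Big)^2,\qquad t_i=\frac{2\pi i}N .$$
The $N$ translates $J(\cdot-t_i)$ are nonnegative, have degree $N-1$ and sum to one. For a binary vector $\omega$ indexed by the nodes $t_i\in[\pi/4,3\pi/4]$, put
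$$T_\omega(t)=\sum_i\omega_i\big(J(t-t_i)+J(t+t_i)\big).$$
Then $0\le T_\omega\le1$ and $T_\omega(t_i)=\omega_i$. If $\omega_i\ne\omega_i'$, Bernstein's inequality gives $|T_\omega-T_{\omega'}|\ge1/2$ on an interval of length $1/N$ around $t_i$. This interval contains a full period of $\sin(Mt)$. Therefore
$$\|\delta_{T_\omega}-\delta_{T_{\omega'}}\|^2\ge\frac{ca^2}N\,\#\{i:\omega_i\ne\omega_i'\}.\tag{9}$$
The Varshamov–Gilbert bound (Tsybakov, 2009, Chapter 2) provides $e^{cM}$ such functions at mutual distances at least $ca$.

**Step 3: Information bounds.** Assume $\rho\le1/2$. The integral $\int_0^1u^l\delta_T(u)\,du$ is the integral over $[0,\pi]$ of $\sin(Mt)$ times a sine polynomial of degree at most $l+r+N$. It vanishes for $l<M/2$. Apply Lemma 6 to the terms with $|\alpha|=1$ in (6), and use (2):
$$\mathrm{KL}(P_{\delta_T},P_0)\le\rho\,e^{-M^2/(4k)}+2\rho^2.\tag{10}$$

Now take $T=1$. Fix positive integers $\alpha_1,\dots,\alpha_p$ with odd sum $n$, and let
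$$f(u_1,\dots,u_p)=\prod_i\delta_1(u_i)^{\alpha_i}.$$
The integral of $f\prod_iu_i^{l_i}$ over $\Sigma_p$ is a multiple of the integral in Lemma 7, with
$$w_i(t)=(1-\cos t)^{l_i}\sin^{r\alpha_i+1}t .$$
These weights are odd because $r$ is even. Their degrees sum to at most $\sum_il_i+(r+1)n$. Hence $f$ is orthogonal to every polynomial of degree less than $M-(r+1)n$.

Group the indices $\alpha$ in (6) according to their ordered list of nonzero entries, and apply Lemma 6 to each group. We obtain
$$\mathrm{TV}(P_{\delta_1},P_{-\delta_1})^2\le\sum_{n\text{ odd}}\rho^n\lambda^2_{(M-(r+1)n)_+}\le\lambda_{M/2}^2+2\rho^{M/(2r+2)}.\tag{11}$$
For a linear family only $n\le k$ contributes. In that case
$$P_{\delta_1}=P_{-\delta_1}\qquad\text{whenever }M\ge(r+2)k.\tag{12}$$

**Step 4: Choice of $M$.** Each of the following conditions yields a risk of at least $ca^2=ca_0^2M^{-2\beta}$:

- $m\,\mathrm{KL}(P_\delta,P_0)\le Ca_0^2M$ throughout the second family, by Fano's inequality with $a_0$ small and $M_0$ large;
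- $\mathrm{TV}(P_{\delta_1},P_{-\delta_1})\le1/(2m)$, by the two-point bound.

Below, $M$ is rounded up to a multiple of $8$ exceeding $M_0$, and $A_0=A_0(\beta)$ is a large constant. Write $\tau=\tau_1$ and $\ell=\ell_1$.

*(a)* For any $m,k$, take $M=(mk)^{1/(2\beta+1)}$. By (7), $m\,\mathrm{KL}\le8a_0^2M$. This gives the first term of $\psi_1$, which dominates the second when $\tau\le1$.

In the other two cases $M\ge\sqrt k$, so that $\rho\le4a_0^2k^{1-\beta}\le\frac12k^{1-\beta}$.

*(b)* Suppose $1<\tau\le k^{\beta-1}$. Then $\log(e+\tau)\le C\ell$. Take $M=A_0\sqrt{k\log(e+\tau)}$. By (10),
$$m\,\mathrm{KL}\le Ca_0^2\Big(\frac{mk^{1-\beta}}\tau+mk^{2-2\beta}\Big)=Ca_0^2\sqrt k\,\big(1+\tau k^{1-\beta}\big)\le Ca_0^2M .$$

*(c)* Suppose $\tau>k^{\beta-1}$. Since $\beta>1$, we have $m\le\tau^C$. Hence $\ell'=\min\{k,\log(em)\}$ is at most $C\ell$. Take $M=A_0\sqrt{k\ell'}$, which is at least $A_0\ell'$.

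If $\log(em)\le k$, then (2) and (11) give $\mathrm{TV}\le1/(2m)$ for large $A_0$. Otherwise $M\ge A_0k$, and a linear family satisfies (12). For the Gaussian families, $\lambda_{M/2}=0$ and (11) gives
$$\mathrm{TV}^2\le2\big(\tfrac12k^{1-\beta}\big)^{A_0k/(2r+2)}\le\tfrac14k^{-2k},$$
which suffices when $m\le k^k$.

In (b) and (c) we have $M^2\le Ck\ell$, which gives the second term of $\psi_1$. This proves assertion 2. It also proves the bound $c\psi_1$ for binary responses without monotonicity, for all $m,k$.

**Step 5: Monotonicity.** Replace $1/2+\delta$ by
$$g(u)=\tfrac12u+\tfrac12\big(\tfrac12+\delta(u)\big).$$
This function belongs to $\mathcal H(\beta,2)$ and takes values in $[0,1]$. It is nondecreasing because $|\delta'|\le1$. For a design on $(0,1)$, the function $g\circ F_j$ on that interval extends to the distribution function of a lifetime.

The concomitants for $g$ with group size $k$ can be simulated from those for $1/2+\delta$ with group size $2k$. Label the $2k$ points at random as $U_1,\dots,U_k,Z_1,\dots,Z_k$. For each $i$, toss a fair coin, and report either the response attached to $U_i$ or $\mathbf 1_{Z_i\le U_i}$. This uses only ranks. Given the $U_i$, the reports are independent Bernoulli variables with means $g(U_i)$. Since $\psi_1(m,2k)\ge c\psi_1(m,k)$, assertion 1 follows.

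**Step 6: Assertion 3.** Take instead $M=k+1$, $a=a_0M^{-2\beta}$ and $\delta(u)=a\sin^{r+1}(Mt)$. The $i$-th derivative in $t$ is at most $CaM^i|\sin Mt|^{r+1-i}$, and $|\sin Mt|\le\min(1,M\sin t)$. By (8), $\|\delta^{(n)}\|_\infty\le CaM^{2n}$ for $n\le\lceil\beta\rceil$. So $\delta\in\mathcal H(\beta,1)$ for small $a_0$.

Lemma 7, with $p=k$ and $w_i(t)=\sin t$, shows that $\mu_\alpha(\delta)=0$ whenever $|\alpha|$ is odd. Thus $P_\delta=P_{-\delta}$, while $\|\delta\|^2\ge ck^{-4\beta}$. ∎

### 6.5. Proof of Theorem 4

Write $X_{ij}=\mu_j+Z_{ij}$, and give the $\mu_j$ independent centred Gaussian priors. As the prior variance grows, the group means become independent of all the $Z_{ij},Y_{ij}$, up to an error tending to zero in total variation. We may therefore suppose that a group reveals only its responses and $W=(Z_i-\bar Z)_{i\le k}$. The variable $\bar Z\sim\mathcal N(0,1/k)$ is independent of $W$.

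With $z=\Phi^{-1}(u)$, where $\Phi$ is the standard Gaussian distribution function, take
$$\delta_T(u)=h(z)=a\,e^{-rz^2/2}\,T(z)\sin(Mz).$$
For $n\le\lceil\beta\rceil$, the $n$-th derivative in $u$ is at most $Ca(M+|z|)^ne^{(n-r)z^2/2}\le CaM^n$. The smoothness and separation statements of Step 2 therefore hold.

Formula (6) holds with $\mu_\alpha^2$ replaced by $\mathbb E\,\mu_\alpha(W)^2$, where
$$\mu_\alpha(W)=\mathbb E\Big[\prod_ih(W_i+\bar Z)^{\alpha_i}\,\Big|\,W\Big].$$
In particular (7) and case (a) are unchanged. This settles $k=1$, where $m\le2$. Assume from now on that $k\ge2$.

The density of $W_1$ is bounded by one. All frequencies of $T(z)\sin(Mz)$ have modulus at least $7M/8$, so $|\hat h(\xi)|\le CaMe^{-cM^2}$ for $|\xi|\le M/2$. By Plancherel's identity, for $|\alpha|=1$,
$$\mathbb E\,\mu_\alpha(W)^2\le C\int|\hat h(\xi)|^2e^{-\xi^2/k}\,d\xi\le Ca^2e^{-cM^2/k}.$$
This gives (10) with different constants, and case (b) follows.

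Finally let $T=1$ and let $n=|\alpha|$ be odd. In the integral over $\bar Z$, the Gaussian factors combine into a normal density of variance $1/(k+rn)$, multiplied by a number at most one. The product of sines is a combination of the functions $e^{\mathrm ijM\bar Z}$ with $j$ odd, and the moduli of its coefficients sum to at most one. Hence $\mu_\alpha(W)^2\le a^{2n}e^{-M^2/(k+rn)}$, and
$$\mathrm{TV}(P_{\delta_1},P_{-\delta_1})^2\le e^{-M^2/((r+1)k)}+2\rho^{k+1}.$$
In case (c), the condition $m\le e^k$ gives $\log(em)\le2\ell'$. For $A_0$ large and $4a_0^2\le e^{-4}$, the last bound is at most $1/(4m^2)$. ∎

### 6.6. Proof of Theorem 5

**Upper bound.** For $k<3$ the constant estimator $1$ suffices. Otherwise, take three disjoint subsamples of size $K-1=\lfloor k/3\rfloor$ in each group. In this proof, $\lambda_l$, $Q_l$ and $\Lambda_D$ are computed with $K$ in place of $k$.

For an observation in the first subsample, let $R$ be the rank of its $X$-value when added to the second subsample. Let $R'$ be the rank of its $Y$-value when added to the third. Let $\xi_{ll'}$ be the average of $Q_l(R)Q_{l'}(R')$ over the first subsample. Given the observation, $R$ and $R'$ are independent, so (3) gives
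$$\mathbb E\xi_{ll'}=\lambda_l\lambda_{l'}\iint\pi(u,v)\varphi_l(u)\varphi_{l'}(v)\,du\,dv .$$
We estimate each coefficient with $l,l'<D$ by the average of $\xi_{ll'}/(\lambda_l\lambda_{l'})$ over the groups. We claim that
$$\sum_{l,l'<D}\operatorname{Var}\xi_{ll'}\le CD^2/K.\tag{13}$$
Together with Jackson's theorem, this bounds the risk by $CD^{-2\beta}+C\Lambda_D^2D^2/(mk)$. The upper bound then follows from (2) and (5).

To prove (13), condition on the second and third subsamples. Since $\pi\le L$, the expected conditional variance of each $\xi_{ll'}$ is at most $L/(K-1)$.

Let $x,x'\in\mathbb R^K$ be the independent vectors of uniform spacings defined by these two subsamples. The conditional mean is
$$\sum_{i,i'}Q_l(i)Q_{l'}(i')\,x_ix'_{i'}\big(\pi(i/K,i'/K)+e_{ii'}\big).$$
Here $|e_{ii'}|\le L(d_i+d'_{i'})$, where $d_i$ is the largest distance from $i/K$ to a point of the $i$-th spacing, and $d'_{i'}$ is defined likewise. We have $\mathbb Ex_i^4\le CK^{-4}$ and $\mathbb Ed_i^4\le CK^{-2}$. By Bessel's inequality, the second moments of the parts containing $e$, summed over $l,l'$, are at most
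$$K^2\sum_{i,i'}\mathbb E(x_ix'_{i'}e_{ii'})^2\le C/K .$$
The other part is $x^{\mathsf T}Hx'$, for a fixed matrix $H$ with squared Frobenius norm at most $L^2K^2$. Since $\operatorname{Cov}(x)\preceq K^{-2}I$ and $\mathbb E|x|^2\le2/K$, conditioning on $x'$ bounds its variance by $3L^2/K$. This proves (13).

**Lower bound.** Take every $G_j$ uniform and apply Lemma 8. Fix a smooth nonzero function $\zeta$, supported in $(0,1)$, with $\int\zeta=0$ and $|\zeta|\le1$. Consider
$$\pi_\pm(u,v)=1\pm\delta_1(u)\zeta(v),\qquad 
\pi_{\boldsymbol\omega}(u,v)=1+\sum_{i=1}^N\delta_{T_{\omega^i}}(u)\,\zeta(Nv-i+1).$$
Because $\int\delta_T=0$, these are copula densities. They lie in $\mathcal H(\beta,2)$ for small $a_0$.

The pair $\pi_\pm$ comes from the linear family with densities $1+x\zeta(v)$, so it satisfies (11) and (12). By (9) and the Varshamov–Gilbert bound, the second family contains $e^{cM^2}$ functions at mutual distances at least $ca$.

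Write $\pi_{\boldsymbol\omega}=1+\delta$. The likelihood of the concomitants is
$$\sum_{S\subset\{1,\dots,k\}}\mathbb E\prod_{i\in S}\delta(U_{(i)},v_i).$$
Its terms are orthogonal in $L^2([0,1]^k)$, since $\int\delta(u,v)\,dv=0$. Those with $|S|=n$ have total squared norm at most $\binom kna^{2n}$. For $|S|=1$, Lemma 6 applies for each fixed $v$. Hence (7) and (10) hold for this family.

Now repeat Step 4 with $\tau_2$ and $\ell_2$. Fano's condition becomes $m\,\mathrm{KL}\le Ca_0^2M^2$. In (a), take $M=(mk)^{1/(2\beta+2)}$. In (b), the displayed bound becomes $Ca_0^2k(1+\tau_2k^{1-\beta})\le Ca_0^2M^2$. Case (c) is unchanged and holds for every $m$, because the family is linear. ∎
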